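# Converse Sensitivity Theorems for Constrained Minimax Optimization under Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for constrained minimax problems rest on the regularity of the lower-level solution mapping and value function. Dai and Zhang (2020) studied both under Jacobian uniqueness and under their Assumption A, which combines the linear independence constraint qualification with the strong second-order sufficient condition. We ask how far such regularity results can be improved. All results are local and allow finitely many auxiliary lower-level variables. For data of class $C^{2,\alpha}$, $0\le\alpha\le1$, the solution mappings under Assumption A are exactly the continuous selections of finitely many $C^{1,\alpha}$ mappings. For $C^3$ data this converse fails: we give a continuous piecewise quadratic function of 26 variables that is not a solution component, and a continuously differentiable piecewise quartic function that is not a value function. For $C^\infty$ data we characterize both the solution mappings and the value functions under Assumption A.

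**Key words:** constrained minimax optimization, strong regularity, solution mapping, value function, piecewise smooth function, max–min representation.

**AMS subject classification:** 90C31, 90C47, 49J52

## 1 Introduction

Minimax problems in which one player restricts the choices of the other occur in adversarial learning and robust resource allocation. Given a set $\Phi\subset\mathbb R^n$ and functions $f,h,g$ on $\mathbb R^n\times\mathbb R^m$, consider

$$\min_{x\in\Phi}\ \max_{y\in Y(x)}f(x,y),\qquad Y(x)=\{y:\ h(x,y)=0,\ g(x,y)\le0\}.\tag{1.1}$$

We call $f,h,g$ the *data* and write $\mathcal L=f+\mu^Th-\lambda^Tg$. Dai and Zhang (2020) [5] adapted the solution concept of Jin, Netrapalli and Jordan (2019) [10] to this problem.

**Definition 1.1.** A feasible pair $(x^*,y^*)$ is a *local minimax point* if $y^*$ locally maximizes $f(x^*,\cdot)$ on $Y(x^*)$ and there is a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that

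$$f(x^*,y^*)\le\max\{f(x,y):\ y\in Y(x),\ \|y-y^*\|\le\eta(\delta)\}$$

for all small $\delta>0$ and all $x\in\Phi$ with $\|x-x^*\|\le\delta$.

Their analysis uses two hypotheses on a lower-level Karush–Kuhn–Tucker (KKT) point $(y^*,\mu^*,\lambda^*)$ at $x^*$. Put $I_+=\{i:\lambda_i^*>0\}$ and $I_0=\{i:\lambda_i^*=g_i(x^*,y^*)=0\}$.

**Definition 1.2.** *Assumption A* holds if the $y$-gradients of the equality constraints and the active inequality constraints are linearly independent, and $\nabla^2_{yy}\mathcal L$ is negative definite on

$$\{d:\ \mathcal J_yh\,d=0,\ \nabla_yg_i^Td=0\ (i\in I_+)\}.$$

*Jacobian uniqueness* holds if, in addition, $I_0=\emptyset$.

Either hypothesis gives a local solution mapping $y(x)$ and a value function $\varphi(x)=f(x,y(x))$. To describe them, let $\mathcal C$ be one of the classes $C^{1,\alpha}$ $(0\le\alpha\le1)$, $C^2$ or $C^\infty$. Let $\mathcal C^+$ be $C^{2,\alpha}$, $C^3$ or $C^\infty$, respectively. Here $C^{k,0}$ means $C^k$. All functions are considered near the reference point.

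**Definition 1.3.** A mapping is *piecewise $\mathcal C$* if it is continuous and agrees at each point with a member of a fixed finite family of mappings of class $\mathcal C$. A function is *max–min of class $\mathcal C$* if it equals $\max_i\min_jv_{ij}$ for finitely many functions $v_{ij}$ of class $\mathcal C$. A mapping is *realizable* if it is a block of components of $y(x)$ for some problem (1.1) satisfying Assumption A, with any finite number of variables and constraints.

Much is known in the forward direction. Fiacco (1976) [7] proved differentiability of $y(x)$ under Jacobian uniqueness. Robinson (1980) [17], Kojima (1980) [12] and Jittorntrum (1984) [11] removed strict complementarity. For $C^2$ data the solution is then piecewise $C^1$, and Ralph and Dempe (1995) [16] extended this to a constant rank setting. Dai and Zhang [5] derived second-order optimality conditions for (1.1) under Jacobian uniqueness and first-order conditions under Assumption A. Ma and Ye (2025) [14] obtained second-order conditions under weaker hypotheses.

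In the converse direction, Baes, Diehl and Necoara (2008) [1] realized continuous mappings by convex programs, and Hempel, Goulart and Lygeros (2012) [9] realized piecewise affine mappings by quadratic programs. Bolte, Le, Pauwels and Vaiter (2024) [3] realized lower semicontinuous functions with closed domain as values of smooth bilevel problems, without lower-level regularity.

Bartels, Kuntz and Scholtes (1995) [2] gave max–min representations when the pieces are linear or have affinely independent gradients. For polynomial pieces, representability by polynomials is the Pierce–Birkhoff conjecture. As we recall, Lai, Lim and Ren (2026) [13] announced a piecewise quadratic counterexample. That recollection led us to Proposition 2.2, which also yields such a counterexample. We have not been able to consult their paper. The constructions may be close, and we claim no novelty for the polynomial consequence.

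These works do not determine which nonlinear mappings and value functions occur under Assumption A. We show that the answer depends on the smoothness of the data. For $C^2$ data, which is the setting of [5], and up to $C^{2,1}$ data, every mapping with the corresponding piecewise smoothness is realizable (Theorem 3.1). No condition on the regions occupied by its pieces is needed. For $C^3$ data there is a further restriction, which some piecewise polynomials violate (Theorems 3.2 and 4.1). For $C^\infty$ data, Theorems 3.1 and 4.2 give the exact classes.

## 2 Max–Min Representation of Piecewise Smooth Functions

### 2.1 Pieces of class $C^{1,\alpha}$

Let $u$ be a real-valued continuous selection of $C^{1,\alpha}$ functions $u_1,\dots,u_N$ on a closed ball $B$. Put $Q=4(N+2)$ and

$$\mathcal G=\Big\{\pm\Big(u_k-u_j-\frac lQ(u_i-u_j)\Big):\ 1\le i,j,k\le N,\ l=0,\dots,Q\Big\}.$$

Let $\omega$ be a continuous nondecreasing modulus of continuity for the gradients of these functions on $B$, with $\omega(0)=0$. If $\alpha>0$, take $\omega(\delta)=C\delta^\alpha$. Write $e(\delta)=\delta\,\omega(\delta)$.

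**Lemma 2.1.** *Let $x,x'\in B$ satisfy $u(x)=u_i(x)$ and $u(x')=u_j(x')$, and put $d=u_i-u_j$. If $d(x)>0$ and $d(x')>(Q+1)e(\|x-x'\|)$, then some $\gamma\in\mathcal G$ satisfies*

$$\gamma(x)>0,\qquad \gamma(x')<-d(x')/Q.$$

**Proof.** Parametrize the segment from $x$ to $x'$ by $t\in[0,1]$ and put $e=e(\|x-x'\|)$. For $\gamma\in\mathcal G$, the mean value theorem on $[0,t]$ and $[t,1]$ gives

$$|\gamma(t)-(1-t)\gamma(0)-t\gamma(1)|\le t(1-t)e.\tag{2.1}$$

Since $d\in\mathcal G$, the hypotheses imply

$$d(t)>Q\,t(1-t)e\qquad(0<t<1).\tag{2.2}$$

Set $\gamma_{k,l}=u_k-u_j-(l/Q)d$. For each $l\in\{4,8,\dots,4(N+1)\}$, the continuous function $u-u_j-(l/Q)d$ is positive at $0$ and negative at $1$. Hence some $\gamma_{k,l}$ has a zero in $(0,1)$. Two of these $N+1$ levels share an index $k$, so

$$\gamma_{k,l}(t_1)=\gamma_{k,l'}(t_2)=0,\qquad l'\ge l+4,\qquad t_1,t_2\in(0,1).$$

It follows that $\gamma_{k,l+1}(t_1)=-d(t_1)/Q$ and $\gamma_{k,l+3}(t_2)\ge d(t_2)/Q$. By (2.1) and (2.2), $\gamma_{k,l+1}$ is negative at an endpoint and $\gamma_{k,l+3}$ is positive at an endpoint. At the first of these endpoints $\gamma_{k,l+2}<-d/Q$, and at the second $\gamma_{k,l+2}>d/Q$. The endpoints differ because $d>0$ at both. Thus one of $\pm\gamma_{k,l+2}$ has the required properties. $\square$

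**Proposition 2.1.** *For $0\le\alpha\le1$, every piecewise $C^{1,\alpha}$ function is locally max–min of class $C^{1,\alpha}$.*

**Proof.** Partition $B$ into finitely many nonempty sets such that, on each set, $u$ equals a fixed $u_i$ and every member of $\mathcal G$ has a constant sign in $\{-,0,+\}$. For each ordered pair $A,A'$ of these sets we construct a $C^{1,\alpha}$ function $v_{AA'}$ with

$$v_{AA'}\ge u\ \text{ on }A,\qquad v_{AA'}\le u\ \text{ on }A'.\tag{2.3}$$

These inequalities give $u=\max_A\min_{A'}v_{AA'}$ on $B$. This reduction to pairs is standard; compare [15].

Let $u=u_i$ on $A$ and $u=u_j$ on $A'$, and put $d=u_i-u_j$. If $d\le0$ on $A$, take $v_{AA'}=u_j$. If $d\le0$ on $A'$, take $v_{AA'}=u_i$. It remains to treat the case $d>0$ on $A\cup A'$.

Put $\delta(x)=\operatorname{dist}(x,A)$. By the regularized distance theorem [18, Chapter VI], there is a function $\Delta$, smooth off $\bar A$, with $2\delta\le\Delta\le C\delta$ and, off $\bar A$, $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/\delta$. Define

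$$E(x)=(Q+1)\int_0^{\Delta(x)}\omega(t)\,dt .$$

Then $E=0$ on $A$ and $E\ge(Q+1)e(\delta)$. As $\delta\to0$ we have $E=o(\delta)$ and $\nabla E\to0$, so $E$ is $C^1$. If $\alpha>0$, the bounds $\|\nabla E\|\le C\delta^\alpha$ and $\|\nabla^2E\|\le C\delta^{\alpha-1}$ show that $E$ is $C^{1,\alpha}$.

Let $\mathcal T$ consist of the members of $\mathcal G$ that are positive on $A$ and negative on $A'$, and set

$$v_{AA'}=u_i+Q\sum_{\gamma\in\mathcal T}\gamma-E .$$

The first inequality of (2.3) is immediate. For the second, let $x'\in A'$. If $d(x')\le(Q+1)e(\delta(x'))$, then $E(x')\ge d(x')$. Otherwise there is $x\in A$ with $d(x')>(Q+1)e(\|x-x'\|)$. The function $\gamma$ of Lemma 2.1 then belongs to $\mathcal T$ and satisfies $Q\gamma(x')<-d(x')$. In both cases $v_{AA'}(x')\le u_i(x')-d(x')=u(x')$. $\square$

### 2.2 An obstruction in class $C^2$

Split $\mathbb R^5$ into blocks of sizes $2,1,2$. For $a\in\mathbb R^2$ and $\theta\in\mathbb R$, define

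$$K=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad S=-\tfrac12aa^T+\theta K,\quad J=\begin{pmatrix}0&0&I\\0&1&0\\I&0&0\end{pmatrix},\quad U=\begin{pmatrix}I&0&0\\a^T&1&0\\S&-a&I\end{pmatrix}.$$

Direct multiplication gives $U^TJU=J$, and $\det U=1$. For $R\in\mathbb R^{5\times5}$ put

$$Z(a,\theta,R)=U\operatorname{Diag}(1,1,0,0,0)\,R .$$

**Lemma 2.2.** *A linear form on $\mathbb R^{5\times5}$ that vanishes at every $Z(a,\theta,R)$ is zero. A quadratic form with this property is a linear combination of the entries of $X^TJX$.*

**Proof.** Let $V$ consist of the first two columns of $U$. The columns of $Z$ are arbitrary vectors in the range of $V$. These ranges span $\mathbb R^5$ as $(a,\theta)$ varies, which proves the first assertion.

For the second, set all but one or two columns to zero and polarize. It then suffices to show that a $5\times5$ matrix $\beta$ with $V^T\beta V\equiv0$ is a multiple of $J$. Write $\beta=(\beta_{ij})$ in blocks, and give $a$ weight one and $\theta$ weight two. The parts of $V^T\beta V$ of weights $0,\dots,4$ are

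$$\beta_{11},\quad \beta_{12}a^T+a\beta_{21},\quad \beta_{22}aa^T+\beta_{13}S+S^T\beta_{31},\quad a\beta_{23}S+S^T\beta_{32}a^T,\quad S^T\beta_{33}S .$$

Each vanishes identically. Multiplying the part of weight one on the right by $Ka$ gives $\beta_{21}=0$, and then $\beta_{12}=0$. The same argument applied to the coefficient of $\theta$ in weight three gives $\beta_{23}=0$ and $\beta_{32}=0$. The coefficient of $\theta^2$ gives $\beta_{33}=0$.

In weight two, setting $\theta=0$ gives

$$(\beta_{13}-\beta_{22}I)aa^T+aa^T(\beta_{31}-\beta_{22}I)=0 .$$

Summing over the two coordinate vectors $a$ shows that the matrices in parentheses are opposite. They therefore commute with every $aa^T$ and equal $\pm\kappa I$ for some $\kappa$. The coefficient of $\theta$ is $\beta_{13}K-K\beta_{31}=2\kappa K$, so $\kappa=0$. Hence $\beta=\beta_{22}J$. $\square$

**Proposition 2.2.** *Let $\psi(W,t)$ be a continuous function of a symmetric $5\times5$ matrix and a scalar. Suppose that it is positively homogeneous of degree one and that $\psi(J,t_0)>0$ for some $t_0$. Let $u:\mathbb R^{5\times5}\times\mathbb R\to\mathbb R$ satisfy*

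$$u(X,t)=\psi(X^TJX,t)\ \text{ if }\det X>0,\qquad u(X,t)=0\ \text{ if }\det X<0 .$$

*Then $u$ is not max–min of class $C^2$ on any neighborhood of the origin.*

**Proof.** Suppose that $u=\max_i\min_jv_{ij}$. Given two points $\xi,\xi'$, choose $i$ attaining the maximum at $\xi$, and then $j$ attaining the minimum at $\xi'$. The function $v=v_{ij}$ satisfies

$$v(\xi)\ge u(\xi),\qquad v(\xi')\le u(\xi').\tag{2.4}$$

For fixed $X$, each of the finitely many functions $v=v_{ij}$ has an expansion

$$v(sX,s^2t_0)=v(0)+s\,\ell_v(X)+s^2\big(c_v+q_v(X)\big)+o(s^2),\tag{2.5}$$

where $\ell_v$ is a linear form and $q_v$ is a quadratic form. Let $\mathcal F$ consist of the nonzero $\ell_v$ and of those $q_v$ that are not linear combinations of the entries of $X^TJX$.

By Lemma 2.2, each member of $\mathcal F$, composed with $Z$, is a nonzero polynomial in $(a,\theta,R)$. Choose parameters at which none of these polynomials vanishes, with $R$ so close to $I$ that $\det R>0$ and $\kappa:=\psi(R^TJR,t_0)>0$. For $T>0$ set

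$$X_\pm=U\operatorname{Diag}(T,T,\pm1,T^{-1},T^{-1})\,R .$$

Then $X_\pm^TJX_\pm=R^TJR$ and $\det X_+>0>\det X_-$. Moreover, both $X_+/T$ and $X_-/T$ tend to $Z$ as $T\to\infty$. Fix $T$ so large that every $\ell_v\in\mathcal F$, and every $c_v+q_v$ with $q_v\in\mathcal F$, has the same nonzero sign at $X_+$ and $X_-$.

Put $\xi_\pm=(sX_\pm,s^2t_0)$. For every small $s>0$, (2.4) provides some $v$ with

$$v(\xi_+)\ge\kappa s^2,\qquad v(\xi_-)\le0.\tag{2.6}$$

If $v(0)\ne0$, or $\ell_v\neq0$, or $q_v\in\mathcal F$, then (2.5) shows that $v(\xi_+)$ and $v(\xi_-)$ have the same nonzero sign for small $s$. In the remaining case $q_v(X_+)=q_v(X_-)$, so $v(\xi_+)-v(\xi_-)=o(s^2)$. Thus no $v$ satisfies (2.6) once $s$ is small enough, a contradiction. $\square$

## 3 The Solution Mapping

We use the following classical result [17, 12, 11]; see also [4, Chapter 5]. Write $\zeta=(y,\mu,\lambda)$ and $t_\pm=\max(\pm t,0)$.

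**Lemma 3.1.** *Let the data be $C^2$ and let Assumption A hold. For $(x,p,b)$ near $(x^*,0,0)$, the system*

$$\nabla_y\mathcal L=p,\qquad h=0,\qquad 0\le\lambda\perp g-b\le0\tag{3.1}$$

*has a unique solution near $\zeta^*$, and this solution is Lipschitz in $(x,p,b)$. For $p=0$, its $y$-component maximizes $f(x,\cdot)$ subject to $h=0$ and $g\le b$ in a fixed ball about $y^*$. The optimal value is $C^1$ in $(x,b)$, with gradient $(\nabla_x\mathcal L,\lambda)$.*

### 3.1 Under Jacobian uniqueness

**Proposition 3.1.** *Let $\mathcal C$ be $C^{1,\alpha}$ or $C^\infty$. A pair $(\varphi,a)$ consists of the value function and the solution mapping of a problem with $\mathcal C^+$ data satisfying Jacobian uniqueness if and only if $\varphi$ is of class $\mathcal C^+$ and $a$ is of class $\mathcal C$. The problem can be taken without lower-level constraints.*

**Proof.** Necessity follows from the implicit function theorem and the formula $\nabla\varphi=\nabla_x\mathcal L$. For sufficiency with $\mathcal C=C^\infty$, take $f=\varphi(x)-\frac12\|y-a(x)\|^2$.

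Now let $a$ be $C^{1,\alpha}$, and let $\omega$ be a modulus of continuity of $\mathcal Ja$ on a closed ball. At each point $\xi=(x_0,a(x_0))$ of the graph over this ball, prescribe the quadratic polynomial

$$P_\xi=-\tfrac12\|\rho_\xi\|^2,\qquad \rho_\xi(x,y)=y-a(x_0)-\mathcal Ja(x_0)(x-x_0).$$

For graph points $\xi,\xi'$ at distance $\delta$, we have $\rho_{\xi'}(\xi')=0$, $\rho_\xi(\xi')=O(\delta\omega(\delta))$ and $\mathcal J\rho_\xi-\mathcal J\rho_{\xi'}=O(\omega(\delta))$. Hence

$$\|\nabla^j(P_\xi-P_{\xi'})(\xi')\|\le C\delta^{2-j}\omega(\delta),\qquad j=0,1,2 .$$

Whitney's extension theorem [20], [18, Chapter VI] states that polynomials satisfying these bounds on a compact set are the second-order Taylor polynomials of a $C^2$ function $f_0$. If $\omega(\delta)=C\delta^\alpha$, then $f_0$ can be taken in $C^{2,\alpha}$. On the graph, $f_0=0$, $\nabla f_0=0$ and $\nabla^2_{yy}f_0=-I$. Take $f=\varphi+f_0$. $\square$

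**Remark 3.1.** The choice $a(x)=x|x|$ shows that $C^2$ data need not give a twice differentiable solution mapping, contrary to the wording of [5, Lemma 2.1]. The second-order conditions in [5] only need $\varphi$ to be $C^2$, and this remains true.

### 3.2 Under strong regularity

**Proposition 3.2.** *Let the data be of class $\mathcal C^+$ and let Assumption A hold. Then every component of $\zeta(x)$ and of $\nabla\varphi(x)$ is max–min of class $\mathcal C$.*

**Proof.** For $I\subset I_0$, consider the equations

$$\nabla_y\mathcal L=0,\qquad h=0,\qquad g_i=0\ \ (i\in I_+\cup I),\qquad \lambda_i=0\ \ (i\notin I_+\cup I).$$

Assumption A makes their Jacobian with respect to $\zeta$ nonsingular. They therefore have a local solution $\zeta^I(x)$ of class $\mathcal C$. Put

$$r_I(x)=\sum_{i\in I}\lambda_i^I(x)_-+\sum_{i\in I_0\setminus I}g_i(x,y^I(x))_+ .$$

Replace the negative entries of $\lambda^I(x)$ by zero. The resulting point solves (3.1) with $b=g(x,y^I(x))_+$ and some $p=O(r_I(x))$. Lemma 3.1 gives

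$$\|\zeta(x)-\zeta^I(x)\|\le Cr_I(x).$$

For $I=\{i\in I_0:\lambda_i(x)>0\}$, we have $\zeta^I(x)=\zeta(x)$ and $r_I(x)=0$. Consequently, for any real function $F$ of class $\mathcal C$ and a sufficiently large $C'$,

$$F(x,\zeta(x))=\min_{I\subset I_0}\big[F(x,\zeta^I(x))+C'r_I(x)\big].$$

Each bracket is a finite maximum of functions of class $\mathcal C$, so distributivity gives a max–min representation. Take for $F$ a component of $\zeta$ or of $\nabla_x\mathcal L$. $\square$

**Theorem 3.1 (Characterization of Solution Mappings).** *Let $u$ be a mapping defined near $x^*$.*

*(a) For $0\le\alpha\le1$, $u$ is realizable with $C^{2,\alpha}$ data if and only if it is piecewise $C^{1,\alpha}$.*

*(b) The mapping $u$ is realizable with $C^\infty$ data if and only if its components are max–min of class $C^\infty$.*

*In both cases one can take $Y(x)=\mathbb R^k\times\mathbb R^l_+$, with $\nabla^2_{yy}f(x^*,y^*)$ negative definite and $\varphi(x)=\|x-x^*\|^2$.*

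**Proof.** Necessity follows from Proposition 3.2. For sufficiency, write each component of $u$ in max–min form, using Proposition 2.1 in case (a). Let $a(x)$ list all the functions in these representations. Proposition 3.1 gives an unconstrained problem with solution $a(x)$, value $\|x-x^*\|^2$ and negative definite Hessian in $y$.

We now append positive parts one at a time. Encoding them by complementary variables is standard [8], but here the existing solution must stay unchanged. Let $t=t(y)$ be a linear form in the current variables. Introduce $\sigma,\tau\ge0$ and add to the objective the term

$$\tfrac\varepsilon2\big[t^2-(\sigma-t)^2-(\tau+t)^2\big].\tag{3.2}$$

For small $\varepsilon>0$, the old Hessian plus that of $\varepsilon t^2/2$ is negative definite. The new Hessian in $(y,\sigma,\tau)$ is then negative definite as well.

At $\sigma=t_+$, $\tau=t_-$, the term (3.2) and its derivative in $t$ vanish. Its derivatives in $\sigma$ and $\tau$ are $-\varepsilon t_-$ and $-\varepsilon t_+$. The KKT conditions therefore hold at the old solution extended by $(t_+,t_-)$, and the value is unchanged.

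Since $\max(r,s)=s+(r-s)_+$ and $\min(r,s)=r-(r-s)_+$, finitely many such steps give $u(x)=Ly(x)$ for a constant matrix $L$. Finally, append free variables $w$ and the term $-\frac12\|w-Ly\|^2$. Then $w(x)=u(x)$. The only constraints are sign constraints on distinct variables, so Assumption A holds. $\square$

For the examples, let $w_1,\dots,w_{30}$ be the linear forms

$$(W,t)\mapsto t\pm5(W-tJ)_{ij},\qquad 1\le i\le j\le5 .$$

If all of them are positive, then the spectral norm of $W-tJ$ is less than $t$. Since $J$ is orthogonal, $W$ is then nonsingular. Therefore

$$\det X=0\quad\Longrightarrow\quad \min_kw_k(X^TJX,t)\le0.\tag{3.3}$$

**Theorem 3.2 (Failure of the Converse for $C^3$ Data).** *On $\mathbb R^{26}=\mathbb R^{5\times5}\times\mathbb R$, define*

$$u(X,t)=\begin{cases}\big(\min_kw_k(X^TJX,t)\big)_+,&\det X>0,\\[2pt]0,&\det X\le0.\end{cases}$$

*This is a continuous selection of polynomials of degree at most two. At the origin it is realizable with $C^{2,1}$ data, but not with $C^3$ data.*

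**Proof.** Continuity follows from (3.3), and Theorem 3.1(a) gives a realization with $C^{2,1}$ data. A realization with $C^3$ data would make $u$ max–min of class $C^2$ by Proposition 3.2. This contradicts Proposition 2.2 with $\psi=(\min_kw_k)_+$ and $t_0=1$. $\square$

## 4 The Value Function and Optimality Conditions

For smooth data, Assumption A makes $\varphi$ continuously differentiable and piecewise smooth. These two properties do not characterize it.

**Theorem 4.1 (A Piecewise Quartic That Is Not a Value Function).** *There is a nonnegative $C^1$ function on $\mathbb R^{26}$ that vanishes at the origin and is a selection of finitely many polynomials of degree at most four, but is not, near the origin, the value function of any problem with $C^3$ data satisfying Assumption A.*

**Proof.** For $w\in\mathbb R^{30}$, put

$$A(w)=\int_0^\infty\Big(\min_{1\le k\le30}(w_k-k\sigma)\Big)_+d\sigma .$$

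The possible breakpoints of the integrand are linear in $w$. Hence $A$ is a quadratic form on each of finitely many polyhedral cones. For fixed $w$ and all but finitely many $\sigma$, the numbers $0,w_1-\sigma,\dots,w_{30}-30\sigma$ are distinct. Differentiation under the integral and dominated convergence therefore show that $A$ is $C^1$.

Let $\Theta(W,t)=A(w_1(W,t),\dots,w_{30}(W,t))$. Define $\varphi(X,t)=\Theta(X^TJX,t)$ when $\det X>0$, and $\varphi(X,t)=0$ otherwise. By (3.3), the nonnegative $C^1$ function $\Theta(X^TJX,t)$ vanishes on $\{\det X=0\}$, so its gradient vanishes there too. Thus $\varphi$ is $C^1$, and its pieces have degree at most four.

The function $\psi=\partial_t\Theta$ is continuous and positively homogeneous of degree one. Since $\Theta(J,0)=0<\Theta(J,1)$, we have $\psi(J,t_0)>0$ for some $t_0$. By Proposition 2.2, $\partial_t\varphi$ is not max–min of class $C^2$. The assertion now follows from Proposition 3.2. $\square$

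The exact class for smooth data uses a local version of Whitehead's smooth triangulations [19].

**Definition 4.1.** A $C^1$ function $\Psi$ near $0\in\mathbb R^p$ is *triangulated* if the following holds. There are a bi-Lipschitz homeomorphism $\tau$ between neighborhoods of $0$, with $\tau(0)=0$, and finitely many convex polyhedral cones covering $\mathbb R^p$, such that on each cone both $\tau$ and $\Psi\circ\tau$ agree near $0$ with $C^\infty$ mappings.

A *complete simplicial fan* is a finite face-to-face subdivision of $\mathbb R^p$ into cones with linearly independent generators. Choose one generator on each ray and denote the set of generators by $\mathcal R$. A subset of $\mathcal R$ is a *face* if it generates a cone of the fan. Two generators, possibly equal, are *adjacent* if they lie in a common face. Put

$$Dz=\sum_{r\in\mathcal R}z_rr,\qquad \Gamma=\{z\in\mathbb R_+^{\mathcal R}:\ \operatorname{supp}z\text{ is a face}\}.$$

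Then $D$ maps $\Gamma$ homeomorphically onto $\mathbb R^p$. The next proof uses refinement by subdivision of two-dimensional cones, as in De Concini and Procesi [6].

**Lemma 4.1.** *Given finitely many linear hyperplanes, there are a complete simplicial fan and a symmetric matrix $M$, indexed by $\mathcal R$, such that:*

*(i) each cone lies on one closed side of each hyperplane;*

*(ii) every set of pairwise adjacent generators is a face;*

*(iii) $M_{rs}=0$ if $r,s$ are adjacent, and $M_{rs}>0$ otherwise;*

*(iv) $D^TD+M$ is positive definite.*

**Proof.** We use the following elementary fact: if $P$ is positive semidefinite and $P'$ is positive definite on $\ker P$, then $P+\varepsilon P'$ is positive definite for small $\varepsilon>0$. In place of (iv), it thus suffices to make $M$ positive definite on $\ker D$ and rescale it at the end.

Start with the fan of orthants. Set $M_{rs}=1$ when $s=-r$, and $M_{rs}=0$ otherwise. Conditions (ii) and (iii) hold, and $M$ is positive definite on $\ker D$.

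Suppose that adjacent generators $a,b$ lie strictly on opposite sides of a given hyperplane. Choose $c=\kappa a+\kappa'b$ on the hyperplane, with $\kappa,\kappa'>0$, and subdivide at $c$. The new faces are of two kinds: old faces not containing both $a$ and $b$, and sets $F\cup\{c\}$ such that $F\cup\{a,b\}$ is an old face and $\{a,b\}\not\subset F$.

By the old (ii), an old generator is adjacent to $c$ exactly when it was adjacent to both $a$ and $b$. The only old adjacency that is lost is that of $a$ and $b$. It follows that (ii) is preserved.

Let $T$ fix the old coordinate vectors and send $e_c$ to $\kappa e_a+\kappa'e_b$. The new summation map is $DT$. Define

$$M'=T^TMT+\varepsilon(e_ae_b^T+e_be_a^T).$$

The description of adjacency above gives (iii) for $M'$. On $\ker(DT)$, the first term is positive semidefinite and vanishes only on the line through $\kappa e_a+\kappa'e_b-e_c$. The second term is positive on that line. Hence $M'$ is positive definite on $\ker(DT)$ for small $\varepsilon$.

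Each step reduces by one the number of adjacent pairs strictly separated by the hyperplane. Treating the hyperplanes in turn gives (i). $\square$

**Lemma 4.2.** *Suppose that, near $0$, a mapping $v$ agrees with a $C^\infty$ mapping on each cone of the fan. Then there is a $C^\infty$ mapping $\hat v$ with $\hat v(z)=v(Dz)$ for all small $z\in\Gamma$.*

**Proof.** For each face $F$, let $v_F$ be a smooth mapping that agrees with $v$ on the cone of $F$. Let $z_G$ be obtained from $z$ by setting the coordinates outside $G$ to zero. Put

$$\hat v(z)=\sum_{F\text{ a face}}\ \sum_{G\subset F}(-1)^{|F\setminus G|}v_F(Dz_G),$$

where the empty face is included. The inner sum vanishes if $z_r=0$ for some $r\in F$. For $z\in\Gamma$, only the faces $F\subset\operatorname{supp}z$ remain, and in their terms $v_F$ may be replaced by $v$. Inclusion–exclusion gives $\hat v(z)=v(Dz)$. $\square$

**Theorem 4.2 (Characterization of Value Functions for $C^\infty$ Data).** *A function $\varphi$ is, near $x^*$, the value function of a problem with $C^\infty$ data satisfying Assumption A if and only if $\varphi=\Psi\circ a$, where $\Psi$ is triangulated on some $\mathbb R^p$ and $a$ is a $C^\infty$ mapping with $a(x^*)=0$. In that case one can take $Y(x)=\mathbb R^m_+$, with $\nabla^2_{yy}f(x^*,y^*)$ negative definite.*

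**Proof.** *Necessity.* Translate so that $x^*=0$. Let $\Psi(x,b)$ be the optimal value when the constraints indexed by $I_0$ are replaced by $g_i\le b_i$. By Lemma 3.1, $\Psi$ is $C^1$, and $\varphi(x)=\Psi(x,0)$.

For small $\nu\in\mathbb R^{I_0}$, set $\lambda_{I_0}=\nu_+$ and set the inactive multipliers to zero. Solve

$$\nabla_y\mathcal L=0,\qquad h=0,\qquad g_{I_+}=0$$

for $(y,\mu,\lambda_{I_+})$. By Assumption A and the implicit function theorem, the solution is a smooth function of $(x,\nu_+)$. Denote its $y$-component by $\bar y(x,\nu_+)$ and define

$$\tau(x,\nu)=\big(x,\ g_{I_0}(x,\bar y(x,\nu_+))+\nu_-\big).$$

This solution is the KKT point for the parameter $(x,b)=\tau(x,\nu)$. Conversely, the KKT point for $(x,b)$ arises in this way from $\nu=\lambda_{I_0}+g_{I_0}-b$, which is Lipschitz in $(x,b)$ by Lemma 3.1. Thus $\tau$ is a bi-Lipschitz homeomorphism near $0$. Both $\tau$ and $\Psi\circ\tau=f(x,\bar y(x,\nu_+))$ are smooth on each product of $\mathbb R^n$ with an orthant, so $\Psi$ is triangulated.

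*Sufficiency.* The directional derivative $\tau'=\tau'(0;\cdot)$ is piecewise linear and bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so $\tau'$ is a homeomorphism of $\mathbb R^p$. Keep only the full-dimensional cones in Definition 4.1, replace them by their images under $\tau'$, and replace $\tau$ by $\tau\circ(\tau')^{-1}$. We may thus assume that $\tau'$ is the identity.

Apply Lemma 4.1 to the hyperplanes bounding these cones. On each full-dimensional cone of the resulting fan, $\tau$ and $\Psi\circ\tau$ are smooth, and the Jacobian of $\tau$ at $0$ is $I$. By the chain rule and the continuity of $\nabla\Psi$, the mapping

$$\nabla\Psi\circ\tau=(\mathcal J\tau)^{-T}\nabla(\Psi\circ\tau)$$

is smooth on that cone too. Lemma 4.2 provides smooth mappings $\xi,v,\pi$ such that, for small $z\in\Gamma$,

$$\xi(z)=\tau(Dz),\qquad v(z)=\Psi(\xi(z)),\qquad \pi(z)=\nabla\Psi(\xi(z)).\tag{4.1}$$

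Differentiation along the coordinate half-axes gives $\mathcal J\xi(0)=D$. For $\rho>0$ define

$$F(w,z)=v(z)+\pi(z)^T(w-\xi(z))-\frac\rho2\Big(\|w-\xi(z)\|^2+z^TMz\Big).$$

Its Hessian in $z$ at $(0,0)$ is a fixed matrix minus $\rho(D^TD+M)$, so it is negative definite for large $\rho$.

Every small $w$ equals $\xi(z)$ for a small $z\in\Gamma$. At such a pair, $F(w,z)=\Psi(w)$ and

$$\partial_{z_r}F=E_r(z)-\rho(Mz)_r,\qquad E_r=\partial_{z_r}v-\pi^T\partial_{z_r}\xi .$$

Let $z'$ be obtained from $z$ by setting to zero the coordinates not adjacent to $r$. By Lemma 4.1(ii), $\operatorname{supp}z'\cup\{r\}$ is a face. We may therefore differentiate (4.1) at $z'$ in the direction $e_r$, which gives $E_r(z')=0$. By Lipschitz continuity and Lemma 4.1(iii),

$$|E_r(z)|\le C\|z-z'\|\le C'(Mz)_r .$$

For $\rho\ge C'$, this gives $\partial_{z_r}F\le0$. If $z_r>0$, then $(Mz)_r=0$ and equality holds. Hence $z$ is the local KKT point of $F(w,\cdot)$ on $\mathbb R^{\mathcal R}_+$. The problem with objective $f(x,z)=F(a(x),z)$ satisfies Assumption A and has value $\Psi(a(x))$. $\square$

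**Corollary 4.1 (Optimality Conditions under Assumption A).** *Fix $\Phi$ and $x^*\in\Phi$, and consider any condition on the germ of $\varphi$ at $x^*$. The condition is necessary for local minimaxity in all problems with $C^\infty$ data satisfying Assumption A if and only if it is necessary for local minimality on $\Phi$ of all the functions $\Psi\circ a$ in Theorem 4.2. The same holds with "sufficient" in place of "necessary".*

**Proof.** By Theorem 4.2, it suffices to show that, under Assumption A, $(x^*,y^*)$ is a local minimax point exactly when $x^*$ locally minimizes $\varphi$ on $\Phi$. By Lemma 3.1, the maximum in Definition 1.1 is at most $\varphi(x)$ when $\delta$ is small. It equals $\varphi(x)$ for $\eta(\delta)=L\delta$, where $L$ is a Lipschitz constant of $y(\cdot)$. These two facts give the equivalence. $\square$

**Remark 4.1.** Taking $\tau$ to be the identity shows that every $C^1$ function that is polynomial on the cells of a finite polyhedral partition is locally a value function under Assumption A, with $C^\infty$ data. Theorem 4.1 shows that "polyhedral" cannot be replaced by "semialgebraic".

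## 5 Some Concluding Remarks

For the $C^2$ data used by Dai and Zhang, the solution mapping is an arbitrary $C^1$ mapping under Jacobian uniqueness. Under Assumption A, a block of it is an arbitrary piecewise $C^1$ mapping, even at a local minimax point with quadratic growth and only sign constraints. The converse persists for $C^{2,1}$ data and fails for $C^3$ data, where the max–min property strictly improves on piecewise smoothness.

We have characterized value functions under Assumption A only for $C^\infty$ data. We do not know whether every continuously differentiable, piecewise $C^2$ function is a value function for $C^2$ data. We have also not tried to minimize the number of auxiliary variables or the dimension 26 of the examples.

## References

[1] M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, *IEEE Trans. Automat. Control* 53 (2008), 1963–1967.

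[2] S. G. Bartels, L. Kuntz and S. Scholtes, Continuous selections of linear functions and nonsmooth critical point theory, *Nonlinear Anal.* 24 (1995), 385–407.

[3] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372, 2024.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] Y.-H. Dai and L. Zhang, Optimality conditions for constrained minimax optimization, arXiv:2004.09730, 2020.

[6] C. De Concini and C. Procesi, Complete symmetric varieties II, *Adv. Stud. Pure Math.* 6 (1985), 481–513.

[7] A. V. Fiacco, Sensitivity analysis for nonlinear programming using penalty methods, *Math. Programming* 10 (1976), 287–311.

[8] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear systems in abs-normal form, *Linear Algebra Appl.* 471 (2015), 500–530.

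[9] A. Hempel, P. J. Goulart and J. Lygeros, Inverse parametric quadratic programming and an application to hybrid control, *IFAC Workshop on Nonlinear Model Predictive Control*, 2012, 68–73.

[10] C. Jin, P. Netrapalli and M. I. Jordan, What is local optimality in nonconvex-nonconcave minimax optimization?, arXiv:1902.00618, 2019.

[11] K. Jittorntrum, Solution point differentiability without strict complementarity in nonlinear programming, *Math. Programming Study* 21 (1984), 127–138.

[12] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points*, Academic Press, 1980, 93–138.

[13] Z. Lai, L.-H. Lim and J. Ren, Pierce–Birkhoff conjecture is false, preprint, 2026 (cited from memory).

[14] X. Ma and J. Ye, Calm local optimality for couple-constrained minimax problems, arXiv:2510.03861, 2025.

[15] J. J. Madden, Pierce–Birkhoff rings, *Arch. Math.* 53 (1989), 565–570.

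[16] D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Programming* 70 (1995), 159–172.

[17] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980), 43–62.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[19] J. H. C. Whitehead, On $C^1$-complexes, *Ann. of Math.* 41 (1940), 809–824.

[20] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36 (1934), 63–89.
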